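# Weighted Votes for Classifying Parametric Justification Semantics on Finite Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Justification theory turns a branch evaluation into a semantics for logic programs and related formalisms. Earlier work gives conditions under which a chosen evaluation is consistent. We ask which consistent semantics there are to choose from.

We study parametric evaluations that commute with renamings of atoms and that, on every finite frame, are consistent for graph-like justifications and have only supported models. Our main result is that, on finite frames, each of them is equivalent to a weighted vote: a cycle is judged by comparing its numbers of negative steps, positive steps and sign changes. The weights leave open only exact ties and cycles of length one. The Kripke-Kleene and well-founded semantics are extreme cases, and there is a continuum of others.

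Our second result is that all these semantics extend to locally finite frames, while only five (disregarding cycles of length one) extend to all frames. The third replaces parametricity by monotonicity. On finite frames whose rule bodies mention neither the constant *unknown* nor the atom of the head, this adds exactly five semantics, including the supported and stable ones.

## 1 Introduction

Justification theory derives the meaning of a set of rules from explanations. An explanation selects rules, and a *branch evaluation* judges the chains of dependencies that result. Each branch evaluation is thus a candidate semantics, although only a handful are in use.

The theory originates with Denecker (1993) and was generalised by Denecker, Brewka and Strass (2015). A candidate is usable only if it is *consistent*: the best explanations of a fact and of its negation must have opposite values. Marynissen et al. (2018) proved this for the usual evaluations. Marynissen, Bogaerts and Denecker (2020) then used games to show that monotonicity and selectivity suffice on finite frames. Marynissen and Bogaerts (2022) studied the tree-like case and left the graph-like case open. These results test a given candidate. To our knowledge, the semantics that pass the test have not been described.

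We describe them under three further assumptions. The evaluation is *generic*, so the names of atoms do not matter. It is *parametric*, so each input determines one model. It is *sound*, so that model is supported by the rules. Such an evaluation may still inspect the order of the facts on a branch, their repetitions, and the presence of both a fact and its negation. We show that consistency removes nearly all of this freedom.

Let a cycle have $n_-$ steps between negative facts, $n_+$ steps between positive facts and $n_\pm$ sign changes. Our contributions are the following.

- We show that a generic parametric evaluation that is sound and consistent on finite frames is equivalent there to one that judges the first cycle of a branch by its signs (Theorem 5.6).
- We show that this judgement is a vote (Theorem 6.1). Leave aside cycles of length one. Either all cycles are unknown or, up to exchanging the signs, there are $a\in[1,\infty]$ and $g\in[0,\infty]$ such that a cycle is true if $n_->a\,n_++g\,n_\pm$ and not true if $n_-<a\,n_++g\,n_\pm$. All these weights occur.
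- We show that the exception for ties is necessary. One rule for breaking ties makes reasoning as hard as solving parity games (Proposition 6.3).
- We determine which of these semantics extend to infinite frames (Proposition 5.3 and Theorem 6.4).
- We extend the classification from parametric to monotone evaluations, on finite frames whose bodies mention neither $\mathbf u$ nor the atom of the head (Theorem 6.5).

In particular, if a semantics in the parametric class makes positive cycles false, then on finite frames it always selects a three-valued stable model. Proofs omitted from the text are in Appendix A.

## 2 Justification systems

We follow Marynissen, Bogaerts and Denecker (2020), but fix one fact space so that renamings make sense. There are two disjoint countably infinite sets of atoms, *defined* and *open*. The *facts* are the literals $p$ and ${\sim}p$, and the *logical facts* $\mathbf f<\mathbf u<\mathbf t$. The involution ${\sim}$ exchanges $\mathbf t$ and $\mathbf f$ and fixes $\mathbf u$. Literals on defined atoms are *defined facts*, with sign $+$ for $p$ and $-$ for ${\sim}p$. All other facts are *open*. An *interpretation* $I$ maps facts to logical facts, fixes the logical facts and commutes with ${\sim}$.

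**Definition 2.1.** A *frame* consists of a set $\mathcal F_d$ of defined facts, closed under ${\sim}$, and at least one rule $x\leftarrow A$ for each $x\in\mathcal F_d$. The *body* $A$ is a non-empty set of open facts and facts of $\mathcal F_d$. We require every frame to be *complementary*, in the sense of Marynissen and Bogaerts (2022). That is, for each $x\in\mathcal F_d$:

- (C1) if $A$ is a body of $x$ and $A'$ is a body of ${\sim}x$, then $A\cap{\sim}A'\neq\emptyset$;
- (C2) if a set $S$ meets every body of $x$, then ${\sim}S$ contains a body of ${\sim}x$.

A frame is *locally finite* if every fact has finitely many rules and all bodies are finite. It is *finite* if, in addition, $\mathcal F_d$ is finite.

When we give rules for only one of $x$ and ${\sim}x$, the other gets its rules by *complementation*. Its bodies are obtained by choosing one fact from each given body and negating the chosen facts.

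**Definition 2.2.** A *branch* is an infinite sequence of defined facts, or a non-empty finite one followed by an open fact. A *branch evaluation* $\mathcal B$ maps branches to facts. A (graph-like) *justification* $J$ of $x$ assigns a body $J(y)$ to $x$ and to every defined fact $y$ reachable from $x$ through the assigned bodies. Its branches are its maximal paths from $x$. The *supported value* of $x$ is

$$\mathrm{SV}(x,I)=\max_{J}\ \min_{b\text{ a branch of }J} I(\mathcal B(b)).$$

The inner minimum is the *value* of $J$. Once $I$ is fixed, we call $b$ true if $I(\mathcal B(b))=\mathbf t$, and false if $I(\mathcal B(b))=\mathbf f$.

**Definition 2.3.** $\mathcal B$ is *consistent on a frame* if $\mathrm{SV}({\sim}x,I)={\sim}\mathrm{SV}(x,I)$ for all $x\in\mathcal F_d$ and all $I$. An interpretation $I$ is a *$\mathcal B$-model* if $\mathrm{SV}(x,I)=I(x)$ for all $x\in\mathcal F_d$. It is *supported* if $I(x)=\max_{x\leftarrow A}\min_{y\in A}I(y)$ for all $x\in\mathcal F_d$. Two evaluations are *equivalent* on a frame if they give the same supported values.

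Consistency amounts to requiring, for every $x$, that $\mathrm{SV}(x,I)=\mathbf t$ exactly when $\mathrm{SV}({\sim}x,I)=\mathbf f$. Two consistent evaluations are therefore equivalent as soon as they always give value $\mathbf t$ to the same facts.

The evaluations $\mathcal B_{\rm KK}$ and $\mathcal B_{\rm wf}$ send a finite branch to its last fact. On infinite branches, $\mathcal B_{\rm KK}$ returns $\mathbf u$, while $\mathcal B_{\rm wf}$ returns $\mathbf t$ for a negative tail, $\mathbf f$ for a positive tail and $\mathbf u$ otherwise. Exchanging the signs in $\mathcal B_{\rm wf}$ gives the co-well-founded evaluation. The evaluation $\mathcal B_{\rm sp}$ returns the second fact of a branch. The evaluation $\mathcal B_{\rm st}$ returns the target of the first sign change, and agrees with $\mathcal B_{\rm wf}$ if there is none. Its models are the three-valued stable models.

## 3 Research questions

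A classification needs some restrictions, since an arbitrary evaluation can treat each atom differently or ignore the rules.

**Definition 3.1.** A branch evaluation $\mathcal B$ is

- *generic* if $\mathcal B(\pi b)=\pi\mathcal B(b)$ for every permutation $\pi$ of the atoms that preserves the set of defined atoms;
- *parametric* if it returns only open facts;
- *sound* on a frame if every $\mathcal B$-model of that frame is supported.

It is *proper* on a class of frames if it is generic and parametric, and is sound and consistent on every frame of the class.

Parametric evaluations are the ones used for the inner levels of nested justification systems (Marynissen et al. 2022). If such an evaluation is consistent, each interpretation of the open facts extends to a model, uniquely on $\mathcal F_d$. The Kripke-Kleene, well-founded and co-well-founded evaluations are proper on finite frames. They are not the only ones.

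**Example 3.2.** Call a cycle true if $n_->n_++\frac14n_\pm$, false if $n_+>n_-+\frac14n_\pm$, and unknown otherwise. Judge a branch by its first cycle. We will see that this gives an evaluation that is proper on finite frames. In the program

$$p\leftarrow{\sim}q,\qquad q\leftarrow r,\qquad r\leftarrow{\sim}p,$$

the only branch from $p$ repeats the cycle $p\to{\sim}q\to{\sim}r\to p$. Here $n_-=1$, $n_+=0$ and $n_\pm=2$, so $p$ is true. We obtain the stable model $\{p\}$, whereas the well-founded model leaves every atom unknown.

> **Research question 1:** up to equivalence, which branch evaluations are proper on finite frames?

Marynissen, Bogaerts and Denecker single out infinite frames as their main open direction. Their criterion also covers $\mathcal B_{\rm sp}$ and $\mathcal B_{\rm st}$, which are monotone but not parametric.

> **Research question 2:** how does the answer change for infinite frames, and for monotone instead of parametric evaluations?

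Known characterisations of positional games do not apply directly, for two reasons. First, they concern conditions that see only the colours of states. A generic evaluation also sees which facts are equal, so it can distinguish two rounds of a cycle from one round of a cycle twice as long. Second, the rules for $x$ constrain those for ${\sim}x$, so we cannot build arbitrary games around a branch that contains both.

## 4 Games

A *game graph* is a directed graph in which every state has a successor and belongs to one of two players, $\mathbf T$ and $\mathbf F$. A *positional strategy* picks one outgoing edge at each state of its player. We write walks as words of edges, and call the closed walk $vu$ a *rotation* of $uv$.

**Definition 4.1.** Let $X$ be a set of non-empty closed walks of a directed graph, and let $Y$ be the set of the remaining ones. Then $X$ is a *cut* if $X$ and $Y$ are each closed under rotation and under concatenation of closed walks at the same vertex.

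Aminof and Rubin (2014) showed that these closure properties, for words over an alphabet, make first-cycle games positional. We need a version for walks, which we prove by the induction of Gimbert and Zielonka (2005).

**Proposition 4.2.** *Let $X$ be a cut of a finite game graph. There are a partition $W_{\mathbf T},W_{\mathbf F}$ of the states and positional strategies $\sigma$ for $\mathbf T$ and $\tau$ for $\mathbf F$ with the following properties. Walks from $W_{\mathbf T}$ that follow $\sigma$ stay in $W_{\mathbf T}$, and the non-empty closed ones lie in $X$. The same holds for $W_{\mathbf F}$, $\tau$ and $Y$.*

A *sink* is a state whose only outgoing edge is a loop. It is *won by $\mathbf T$* or *won by $\mathbf F$* according to whether we put the powers of this loop in $X$ or in $Y$.

Given real edge weights, the closed walks of positive total weight form a cut. This is the mean-payoff game of Ehrenfeucht and Mycielski (1979). The converse holds up to walks of weight zero.

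**Theorem 4.3.** *Let $X$ be a cut of a finite strongly connected graph with at least one edge. There are real edge weights $\omega$ such that $\omega(w)\ge0$ for $w\in X$, $\omega(w)\le0$ for $w\in Y$, and $\omega(w)\neq0$ for some closed walk $w$.*

The proof orders walks by how favourable they are to $\mathbf T$, following Colcombet and Niwiński (2006). It then measures them against the powers of one closed walk, as in Hölder's theorem on ordered groups (see Fuchs 1963).

## 5 Reducing branch evaluations to verdicts

**Verdicts give evaluations.** The *sign graph* $K$ has vertices $+$ and $-$ and four edges:

$$N\colon -\to-,\qquad P\colon +\to+,\qquad U\colon -\to+,\qquad D\colon +\to-.$$

The *pattern* of a path of defined facts is the walk in $K$ traced by its signs. The *mirror image* $\bar w$ of a walk $w$ is obtained by exchanging the signs.

**Definition 5.1.** A *verdict* is a cut $X$ of $K$ such that $w\in X$ implies $\bar w\notin X$.

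**Definition 5.2.** Let $X$ be a verdict and $\varepsilon$ a logical fact. The evaluation $\mathcal B_{X,\varepsilon}$ reads a branch $x_0\to x_1\to\cdots$ up to the least $j$ such that $x_j=x_i$ for some $i<j$.

- If $j=i+1$ (a *self-step*), it returns $\varepsilon$ for positive $x_i$ and ${\sim}\varepsilon$ for negative $x_i$.
- If $j>i+1$, let $w$ be the pattern of $x_i\to\cdots\to x_j$. It returns $\mathbf t$ if $w\in X$, $\mathbf f$ if $\bar w\in X$, and $\mathbf u$ otherwise.
- If no fact repeats, it returns the last fact of a finite branch, and $\mathbf u$ for an infinite one.

**Proposition 5.3.** *Every $\mathcal B_{X,\varepsilon}$ is proper on locally finite frames.*

**Evaluations give verdicts.** A *lasso* is a branch with finitely many distinct facts, in which equal facts have equal successors. It either ends without a repetition or runs into a simple cycle. A branch or justification is *clash-free* if it does not contain a defined fact together with its negation.

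The first lemma removes the second obstacle of Section 3.

**Lemma 5.4.** *Let $\mathcal B$ be parametric, and sound and consistent on finite frames. In a finite frame, every justification with value $\mathbf t$ is clash-free.*

*Proof.* Suppose a justification $J$ of $x$ has value $\mathbf t$ under $I$ and has a clash. List its defined facts as $x=y_0,y_1,\dots$, so that each fact after $x$ lies in the body assigned to an earlier one. Take the least $k$ such that ${\sim}y_k$ lies in $R=\{y_0,\dots,y_{k-1}\}$. Then $R$ has no clash.

Change the frame as follows. Each $y\in R$ keeps only the rule $y\leftarrow J(y)$, and the rules of ${\sim}y$ become ${\sim}y\leftarrow\{{\sim}z\}$ for $z\in J(y)$. If such a fact ${\sim}y$ occurs in $J$, then $J({\sim}y)$ contains one of its new bodies, by (C1). So $x$ has a justification in the new frame whose branches are all branches of $J$.

Hence $x$ is true in the model of the new frame that agrees with $I$ on open facts. This model is supported, so truth passes from each $y\in R$ to all of $J(y)$. Thus $y_0,\dots,y_k$ are all true, although two of them are complementary. ∎

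For the first obstacle we use a family of graphs. A *polygon* has $m\ge3$ *hubs* $h_1,\dots,h_m$. For each $i$ modulo $m$, it has a forward path from $h_i$ to $h_{i+1}$ and a backward path from $h_{i+1}$ to $h_i$. The hubs and the inner vertices of these paths are defined facts on pairwise distinct atoms. There are $m$ *short* cycles, each formed by two opposite paths, and two *long* cycles, one in each direction. Bidirected cycles of this kind are also among the game forms studied by Boros et al. (2011).

**Lemma 5.5.** *Let $\mathcal B$ be consistent on finite frames. Fix a polygon and an interpretation, and suppose that the truth of a lasso from $h_1$ depends only on its cycle. If both long cycles are true, then some short cycle is true. If all short cycles are true, then some long cycle is true.*

Suitable polygons show that the patterns of true cycles satisfy the closure properties of a cut. Together with Lemma 5.4, this gives the converse of Proposition 5.3.

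**Theorem 5.6.** *If $\mathcal B$ is proper on finite frames, then there is exactly one pair $(X,\varepsilon)$ such that $\mathcal B$ and $\mathcal B_{X,\varepsilon}$ are equivalent on all finite frames.*

## 6 Classification of consistent semantics

**Verdicts are weighted votes.** For a walk $w$ in $K$, let $n_-(w)$ count the edges $N$, let $n_+(w)$ count the edges $P$, and let $n_\pm(w)$ count the others. For $a\in[1,\infty]$ and $g\in[0,\infty]$, put

$$\mathrm{score}(w)=n_-(w)-a\,n_+(w)-g\,n_\pm(w),\qquad\text{where }\infty\cdot0=0.$$

The next theorem answers Research question 1.

**Theorem 6.1.** *Let $\mathcal B$ be proper on finite frames, and let $X$ be its verdict. Either $X$ is empty, or there are $a\in[1,\infty]$ and $g\in[0,\infty]$ such that $X$ or its mirror image contains every closed walk of positive score and none of negative score.*

*Conversely, for all such $a$ and $g$, the closed walks of positive score form a verdict $X_{a,g}$.*

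*Proof.* For $k\ge0$, the walk $UP^kDN^k$ is a rotation of its mirror image, so it lies in $Y$. Every closed walk arises from $N$, $P$ and $UD$ by rotation and concatenation. A non-empty $X$ therefore contains $N$ or $P$. After mirroring if necessary, $N\in X$ and $P\in Y$.

Theorem 4.3 gives weights that take the form $\alpha n_++\beta n_-+\gamma n_\pm$ on closed walks, with $(\alpha,\beta,\gamma)\neq(0,0,0)$. From $N\in X$ we get $\beta\ge0$. From the walks $UP^kDN^k$ we get $\gamma\le0$ and $\alpha\le-\beta$. There are three cases.

- If $\beta>0$, take $a=-\alpha/\beta$ and $g=-\gamma/\beta$.
- If $\beta=0$ and $\gamma<0$, then $X$ consists of the powers of $N$. Take $a=g=\infty$.
- If $\beta=\gamma=0$, then $\alpha<0$ and every closed walk that uses $P$ lies in $Y$. Take $a=\infty$. Theorem 4.3, applied to $K$ without $P$, gives weights $\beta'n_-+\gamma'n_\pm$ with $\beta'\ge0\ge\gamma'$, not both zero. Take $g=-\gamma'/\beta'$, read as $\infty$ if $\beta'=0$.

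For the converse, the score is additive and invariant under rotation, so $X_{a,g}$ is a cut. A positive score implies $n_->n_+$, which cannot hold for both $w$ and $\bar w$. ∎

The Kripke-Kleene semantics has the empty verdict, and the well-founded semantics has $X_{\infty,\infty}$. Distinct pairs of finite weights give distinct verdicts, because $n_-$, $n_+$ and the even number $n_\pm\ge2$ can be chosen freely. If $1,a,g$ are linearly independent over $\mathbb Q$, there are no ties and the weights determine the verdict.

**Corollary 6.2.** *Let $\mathcal B$ be proper on finite frames, and suppose it makes $p$ false in the programs $\{p\leftarrow p\}$ and $\{p\leftarrow q,\ q\leftarrow p\}$. Then every $\mathcal B$-model of a finite frame is a three-valued stable model.*

The new semantics are sensitive to auxiliary atoms. Suppose we demand that a cycle keeps its value when a fresh fact is inserted after a fact of the same sign. Then every cycle reduces to a self-step or to an alternating cycle, and alternating cycles are unknown. Only the Kripke-Kleene, well-founded and co-well-founded semantics remain.

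**Ties.** For fixed rational weights, supported values under $X_{a,g}$ are computed by a mean-payoff game with bounded weights, and hence in polynomial time (Zwick and Paterson 1996). Ties can carry much more information. The following example uses Kozachinskiy's (2022) idea of taking weights in a non-commutative ordered group.

**Proposition 6.3.** *There is a verdict $X$ with weights $a=g=1$, decidable in polynomial time, that separates two closed walks with the same counts $n_-,n_+,n_\pm$. Solving parity games reduces in polynomial time to computing supported values under $\mathcal B_{X,\varepsilon}$ on finite frames.*

**Infinite frames.** By Proposition 5.3, every semantics in the classification extends to locally finite frames. Infinite bodies are much more restrictive.

**Theorem 6.4.** *$\mathcal B_{X,\varepsilon}$ is equivalent on finite frames to an evaluation that is proper on all frames if and only if $X$ is one of five verdicts: $\emptyset$, $X_{\infty,\infty}$, $X_{\infty,0}$, or the mirror image of one of the last two.*

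The verdict $X_{\infty,0}$ accepts the cycles that use $N$ and avoid $P$. It also selects the stable model $\{p\}$ in Example 3.2. These five verdicts are parity conditions on pairs of signs. This agrees with the theorem of Berthon and Le Roux (2026), which concerns prefix-independent conditions that see only the colours of vertices.

**Monotone evaluations.** Following Marynissen, Bogaerts and Denecker, $\mathcal B$ is *monotone* if, for all interpretations $I$ and all branches $b_1,b_2$ with the same first fact, the inequality $I(\mathcal B(b_1))\le I(\mathcal B(b_2))$ is preserved when the same path is prefixed to both branches.

A step between defined facts either preserves or changes the sign. Declare one or both kinds of step to be *stopping*. Evaluate a branch to the target of its first stopping step, and a finite branch without such a step to its last fact. This gives five *stopping evaluations*:

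- If both kinds stop, we obtain $\mathcal B_{\rm sp}$.
- If only sign changes stop, we choose a logical fact $c$ and send infinite positive branches to $c$ and infinite negative ones to ${\sim}c$. The choice $c=\mathbf f$ gives $\mathcal B_{\rm st}$.
- If only sign-preserving steps stop, we send infinite alternating branches to $\mathbf u$.

Call a frame *plain* if no body contains $\mathbf u$ or a literal on the atom of its head.

**Theorem 6.5.** *Let $\mathcal B$ be generic and monotone, and sound and consistent on finite frames. On finite plain frames, $\mathcal B$ is equivalent to some $\mathcal B_{X,\varepsilon}$ or to one of the five stopping evaluations. Every verdict and every stopping evaluation occurs in this way.*

The models of $\{p\leftarrow q,\ q\leftarrow p\}$ and $\{p\leftarrow{\sim}q,\ q\leftarrow{\sim}p\}$ distinguish the five stopping evaluations from one another and from all parametric ones.

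## 7 Conclusion

We classified the generic parametric evaluations that are sound and consistent on finite frames. Up to equivalence, they are given by a verdict and a value for self-steps, and every non-empty verdict is a weighted vote away from its ties. Two cases remain open. We have no explicit list of the rules for breaking ties, and we have not treated evaluations that are neither parametric nor monotone.

The closest results in game theory are those of Aminof and Rubin (2014) and Kozachinskiy (2022). Kozachinskiy identified the cuts over an alphabet with the periods of prefix-independent conditions that are positional for both players, and conjectured that they all come from totally ordered groups. For graphs with one vertex, Theorem 4.3 is the real-valued consequence that such a representation would have. Our proof does not assume one. Żyndul (2026) studies games that judge the labels of a whole lasso, and shows that mean-payoff is not positional in that setting. Theorem 5.6 starts from weaker information than these works: dependence on colours alone and the closure properties are both conclusions.

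In logic programming, Dix (1995) compared semantics through abstract properties, and Papadimitriou and Yannakakis (1997) extended the well-founded model by breaking ties nondeterministically. The votes found here make their choices deterministically and independently of the names of atoms. Theorem 6.1 also resembles Young's (1975) derivation of scoring rules from symmetry and agreement between electorates. In our setting, the corresponding agreement between cycles is forced by the requirement that a fact and its negation have opposite explanations.

## Appendix A. Proofs

### Proof of Proposition 4.2

A finite-memory strategy gives a graph of pairs (state, memory). Say that such a strategy of $\mathbf T$ *wins from* $s$ if every non-empty closed walk reachable from $s$ in this graph projects into $X$. For $\mathbf F$, use $Y$.

The players cannot both win from $s$. Their joint play would become periodic in the state and both memories, and its period would lie in both $X$ and $Y$. Hence there is at most one *solution*, meaning a partition $W_{\mathbf T},W_{\mathbf F}$ such that each player has a strategy winning from all states of their part. A positional strategy that wins from $s$ also wins from every state it reaches. It therefore suffices to find a solution with positional strategies.

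We use induction on the number of edges. If no state has two outgoing edges, each state leads to one simple cycle, and the claim is clear.

Suppose a state $v$ of $\mathbf T$ has several outgoing edges. Split them into two non-empty sets, obtaining subgraphs $G_1$ and $G_2$. Let $W^i_{\mathbf T},W^i_{\mathbf F}$ be the solution of $G_i$, with positional strategies $\sigma_i,\tau_i$. If $v\in W^i_{\mathbf T}$ for some $i$, then $\tau_i$ never reaches $v$ from $W^i_{\mathbf F}$, so the same data solve the whole graph.

Otherwise $v\in W^1_{\mathbf F}\cap W^2_{\mathbf F}$. The strategy $\sigma_1$ still wins from $W^1_{\mathbf T}$. From $W^1_{\mathbf F}$, let $\mathbf F$ start with $\tau_1$ and switch to $\tau_i$ whenever $\mathbf T$ leaves $v$ by an edge of $G_i$. While $\tau_i$ is in use, the play stays in $W^i_{\mathbf F}$. A closed walk that avoids $v$ follows a single $\tau_i$, and so lies in $Y$. A closed walk through $v$ is, after rotation, a concatenation of returns to $v$, each following some $\tau_i$ in $G_i$. It also lies in $Y$.

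So if $\mathbf T$ has a choice somewhere, there is a solution in which $\mathbf T$ plays positionally. The same holds for $\mathbf F$. A player without any choice needs no memory either. Indeed, repeating a reachable closed walk $w$ eventually gives a power of $w$ that is closed in the memory graph, and $w$ lies on the same side of the cut as its powers. Uniqueness of the solution completes the induction. ∎

### Proof of Theorem 4.3

If some edge lies on no walk of $Y$, give it weight $1$ and all other edges weight $0$. If some edge lies on no walk of $X$, use weight $-1$ instead. We may thus assume that every edge lies on a walk of $X$ and on a walk of $Y$.

Then every walk can be completed to a closed walk in either class. Indeed, if all $e_ie_i'$ lie in one class, then so does $e_1\cdots e_ne_n'\cdots e_1'$, by rotation and concatenation.

*Step 1: an order.* Add the empty walks, written $1$, to $X$. For walks $u,v$ with the same endpoints, write $u\preceq v$ if $uw\in X$ implies $vw\in X$ for every walk $w$ that closes them. By rotation, this preorder is preserved by concatenation on either side. Also, $y\preceq1\preceq x$ for $y\in Y$ and $x\in X$.

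The preorder is total. Otherwise there are $w,w'$ with $uw,vw'\in X$ and $vw,uw'\in Y$. Then $uw\,vw'$ lies in $X$, while its rotation $wv\,w'u$ lies in $Y$.

For closed walks $x,y$ at one vertex, all replacements of a factor $xy$ by $yx$ move in the same direction of $\preceq$. Therefore

$$(xy)^m\ \text{ lies between }\ x^my^m\ \text{ and }\ y^mx^m.\tag{1}$$

*Step 2: a unit.* Fix a vertex $r$. For each vertex $j$, choose walks $\rho_j$ from $j$ to $r$ and $\lambda_j$ from $r$ to $j$ with $\rho_j\lambda_j\in X$. Take both to be empty for $j=r$. For a walk $u$ from $i$ to $j$, put $\hat u=\lambda_iu\rho_j$. Then $\widehat{uv}\preceq\hat u\hat v$.

For each edge $e$, fix a walk $e'$ with $ee'\in X$. Let $h$ be a greatest element among $1$ and the finitely many walks $\hat e$ and $\widehat{e'}$. Then $h\in X$. Let $w=e_1\cdots e_k$ be closed at $r$, and put $w'=e_k'\cdots e_1'$. We have $w,w'\preceq h^k$ and $ww'\in X$. Hence

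$$w\preceq h^n\quad\text{and}\quad wh^n,\ h^nw\in X\qquad\text{for all }n\ge|w|.\tag{2}$$

The powers of $h$ increase strictly. Suppose instead that $h^{m+1}\preceq h^m$. Then $h^n\preceq h^m$ for all $n\ge m$. Choosing $w$ with $h^mw\in Y$ contradicts (2).

*Step 3: a measure at $r$.* For $x\in X$ closed at $r$, let $\ell(x)$ be the largest $n$ with $h^n\preceq x$. It exists by Step 2, and $x\preceq h^{\ell(x)+1}$. Thus

$$\ell(x)+\ell(y)\le\ell(xy)\le\ell(x)+\ell(y)+2.$$

By superadditivity, $\varphi(x)=\lim_m\ell(x^m)/m$ exists, and it is at most $\ell(x)+1$. The function $\varphi$ is monotone and $\varphi(h)=1$. The last display and (1) give $\varphi(xy)=\varphi(x)+\varphi(y)$.

Now let $w$ be any closed walk at $r$, and let $n\ge|w|$. Factoring $h^nwh^n$ in two ways shows that $\varphi(h^nw)=\varphi(wh^n)$. Define $\varphi(w)=\varphi(h^nw)-n$. This is independent of $n$, extends the previous definition, and is monotone. It is also additive, since for large $n$

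$$\varphi(w)+\varphi(w')=\varphi(h^nw\,w'h^n)-2n=\varphi(h^nww')-n=\varphi(ww').$$

*Step 4: edge weights.* Let $b,b'$ be walks from $r$ to $j$, and let $d,d'$ be walks from $j$ to $r$. With $x=db'$ and $y=d'b$, we have

$$\begin{aligned}
b\,(xy)^m\,d&=(bd\,b'd')^m(bd),\\
b\,x^my^m\,d&=(bd)(b'd)^{m-1}(b'd')(bd')^{m-1}(bd),\\
b\,y^mx^m\,d&=(bd')^m(bd)(b'd)^m.
\end{aligned}$$

By (1), the first walk lies between the other two. Apply $\varphi$, divide by $m$ and let $m$ grow. This gives

$$\varphi(bd)+\varphi(b'd')=\varphi(bd')+\varphi(b'd).\tag{3}$$

For $u$ from $i$ to $j$, set $\omega(u)=\varphi(\lambda_iu\rho_j)-\varphi(\lambda_j\rho_j)$. For $v$ from $j$ to $k$, apply (3) with $b=\lambda_iu$, $b'=\lambda_j$, $d=v\rho_k$ and $d'=\rho_j$. It yields $\omega(uv)=\omega(u)+\omega(v)$, so $\omega$ is a sum of edge weights. It is monotone and vanishes on empty walks. Hence it is non-negative on $X$ and non-positive on $Y$. Finally, $\omega(h)=1$. ∎

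### A lemma on complementary branches

The *frame of* a clash-free lasso $x_0\to x_1\to\cdots$ has the rules $x_i\leftarrow\{x_{i+1}\}$ and ${\sim}x_i\leftarrow\{{\sim}x_{i+1}\}$.

**Lemma A.1.**

(a) *If $J$ and $J'$ are justifications of $x$ and ${\sim}x$, then $J$ has a branch $b$ such that ${\sim}b$ is a branch of $J'$. If $J$ is finite, $b$ can be chosen to be a lasso.*

(b) *If $\mathcal B$ is consistent on finite frames, then $\mathcal B({\sim}b)={\sim}\mathcal B(b)$ for every clash-free lasso $b$.*

(c) *Let $\mathcal B$ be consistent on a finite frame. If $x$ has a justification such that ${\sim}b$ is false under $I$ for each of its lassos $b$, then $\mathrm{SV}(x,I)=\mathbf t$.*

*Proof.* For (a), consider the defined facts $y$ of $J$ for which ${\sim}y$ occurs in $J'$. By (C1), we can fix for each of them a successor in $J(y)\cap{\sim}J'({\sim}y)$. Follow these successors from $x$.

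For (b), consistency on the frame of $b$ shows that the two sides agree under every interpretation. They are therefore the same fact.

For (c), part (a) gives $\mathrm{SV}({\sim}x,I)=\mathbf f$. ∎

### Proof of Proposition 5.3

The evaluation is generic and parametric, and commutes with ${\sim}$. Fix a locally finite frame and an interpretation $I$.

For finite $S\subseteq\mathcal F_d$, define a finite game $G_S$, adapting the justification game of Marynissen, Bogaerts and Denecker. Player $\mathbf T$ moves from a fact of $S$ to one of its rules, and $\mathbf F$ moves from a rule to a member of its body. There are three kinds of sink:

- an open fact is a sink, won by $\mathbf T$ exactly if it is true;
- a self-step leads to a sink, won by $\mathbf T$ exactly if Definition 5.2 makes that self-step true;
- a defined fact outside $S$ is a sink won by $\mathbf F$.

Classify all other closed walks by whether their pattern lies in $X$. This is a cut, so Proposition 4.2 applies. Enlarging $S$ preserves the wins of $\mathbf T$. Let $W$ be the set of defined facts that $\mathbf T$ wins in some $G_S$.

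*Consistency.* If $x\in W$, the strategy $\sigma$ gives a finite justification of $x$. Each of its branches is decided by a true open fact, a true self-step, or a cycle with pattern in $X$. So $\mathrm{SV}(x,I)=\mathbf t$, and Lemma A.1(a) gives $\mathrm{SV}({\sim}x,I)=\mathbf f$.

If $x\notin W$, exhaust $\mathcal F_d$ by finite sets $S_1\subseteq S_2\subseteq\cdots$ containing $x$. Let $\tau_k$ be the strategy of $\mathbf F$ in $G_{S_k}$. Since bodies are finite, a diagonal argument gives a choice $\tau$ of one body member per rule that, on each finite set of rules, agrees with infinitely many $\tau_k$.

By (C2), each ${\sim}y$ has a body consisting of negations of facts that $\tau$ chooses in the rules of $y$. These bodies give a justification of ${\sim}x$. Suppose it has a false branch ${\sim}b$. Then $b$ is true, and this is decided by a finite initial part of $b$. That part follows some $\tau_k$ within $G_{S_k}$. It reaches a sink won by $\mathbf T$ or closes a cycle with pattern in $X$, contrary to the choice of $\tau_k$. So $\mathrm{SV}({\sim}x,I)\neq\mathbf f$, and Lemma A.1(a) gives $\mathrm{SV}(x,I)\neq\mathbf t$.

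*Soundness.* Let $I$ be a model, so that $W$ is the set of true facts in $\mathcal F_d$. If $x\in W$, then all members of the body chosen by $\sigma$ are true.

Conversely, suppose a body of $x$ has only true members. If $x$ is among them, it is true. Otherwise, in a sufficiently large $G_S$, all successors of that rule lie in $W_{\mathbf T}$. Hence $x\notin W_{\mathbf F}$, and $x$ is true.

So a fact is true exactly if it has a body of true facts. Apply this to ${\sim}x$ and use (C1) and (C2). It follows that $x$ is false exactly if each of its bodies has a false member. Thus $I$ is supported. ∎

### Proof of Lemma 5.5

Give each inner fact one rule, whose body is its successor. A hub has two successors. Make it either *disjunctive*, with one rule for each successor, or *conjunctive*, with a single rule containing both. Complete the frame by complementation.

A justification of $h_1$ fixes directions at the disjunctive hubs, and contains every lasso from $h_1$ that respects them. A justification of ${\sim}h_1$ fixes directions at the conjunctive hubs, and contains the negation of every lasso from $h_1$ that respects those. A choice of directions at all hubs determines a lasso from $h_1$. Its cycle is long exactly if all directions agree.

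Suppose both long cycles are true and no short cycle is. Make $h_1$ conjunctive and the other hubs disjunctive. Any directions at the other hubs can be completed at $h_1$ to give a short cycle, so $\mathrm{SV}(h_1,I)\neq\mathbf t$. Any direction at $h_1$ can be completed to give a long cycle, so $\mathrm{SV}({\sim}h_1,I)=\mathbf f$ by Lemma A.1(b). This contradicts consistency.

If all short cycles are true and neither long cycle is, make $h_1$ disjunctive and the other hubs conjunctive. The same two observations give the same contradiction. ∎

### Proof of Theorem 5.6

We state the main step in a form that also serves for Theorem 6.5.

**Lemma A.2.** *Let $\mathcal B$ be generic and consistent on finite frames, and let $K'$ be a subgraph of $K$ closed under mirroring. Consider the infinite clash-free lassos whose pattern lies in $K'$ and whose cycle has length at least two. Suppose that their value under $\mathcal B$ depends only on the cycle, and not on the path to it or the point of entry.*

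*Then this value is a logical fact $c(w)$ determined by the pattern $w$ of the cycle, and $c(\bar w)={\sim}c(w)$. Put $c(w)=c(ww)$ when $|w|=1$. Then $X=\{w\mid c(w)=\mathbf t\}$ is a cut of $K'$.*

*Proof.* By genericity, the value of a cycle is a logical fact or a literal on one of its atoms, since any other atom can be renamed while the cycle stays fixed. Clash-free simple cycles with the same pattern are renamings of one another.

A cycle with pattern $uu$ is mapped to itself by the renaming that turns it halfway round. This renaming moves all its atoms, so its value $c(uu)$ is logical.

Let $u=u'u''$ be closed, with both factors non-empty. Take a polygon with four hubs, forward patterns $u',u'',u',u''$ and opposite backward patterns $u'',u',u'',u'$. Up to rotation, its short cycles have pattern $u$ and its long cycles have pattern $uu$.

Suppose the short cycles do not have a logical value. Then either each evaluates to one of its own facts, or each evaluates to the negation of one. By making all facts of the polygon true, or all false, we can make all short cycles true and we can make all of them false. Lemma 5.5 would then give both $c(uu)=\mathbf t$ and $c(uu)\neq\mathbf t$.

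Hence $c(u)$ is logical, and Lemma 5.5 shows that $u\in X$ exactly if $uu\in X$. For $|u|=1$, this holds by definition. Lemma A.1(b) gives $c(\bar w)={\sim}c(w)$.

Now let $u$ and $v$ be closed walks at the same vertex, both in $X$ or both outside it. If both have length one, then $uv=uu$ and we are done. Otherwise, by rotation, we may assume $v=v'v''$ with non-empty factors. Take a polygon with three hubs, forward patterns $u,v',v''$ and opposite backward patterns $u,v'',v'$. Up to rotation, its short cycles have patterns $uu,v,v$, and both long cycles have pattern $uv$. By Lemma 5.5, $uv$ lies on the same side as $u$ and $v$. ∎

Let $\mathcal B$ be proper on finite frames, and let $b$ be a clash-free lasso. Every interpretation of the open facts extends to a model of the frame of $b$. By soundness, this model gives all facts of $b$ the same value. As $\mathcal B$ is parametric, it follows that $\mathcal B(b)$ is the last fact of $b$ if $b$ is finite, and is the same for all suffixes of $b$ otherwise.

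Lemma A.2 with $K'=K$ therefore gives a verdict $X$. Let $\varepsilon=\mathcal B(p\to p\to\cdots)$, which is logical because $\mathcal B$ is generic and parametric. Then $\mathcal B$ and $\mathcal B_{X,\varepsilon}$ agree on all clash-free lassos.

Both evaluations are proper on finite frames. Suppose a justification of $x$ has value $\mathbf t$ under one of them. By Lemma 5.4 it is clash-free, so its lassos are also true under the other. Lemma A.1(b) and (c) then give $x$ the supported value $\mathbf t$ under the other. Hence the two evaluations are equivalent.

Finally, the frames of clash-free simple cycles determine $\varepsilon$ and the members of $X$ of length at least two. A walk $w$ of length one lies in $X$ exactly if $ww$ does. This proves uniqueness. ∎

### Proof of Corollary 6.2

We may assume that $\mathcal B=\mathcal B_{X,\mathbf f}$, with $N\in X$ and $P\notin X$. Let $I$ be a model, and use the game $G_{\mathcal F_d}$ from the proof of Proposition 5.3.

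If $x$ is true, the justification given by $\sigma$ has only true facts and has no cycle of positive facts. Its value under $\mathcal B_{\rm st}$ is therefore $\mathbf t$.

If $x$ is not true, the justification of ${\sim}x$ given by $\tau$ has no false fact. It has no cycle of positive facts either, since the negation of such a cycle would be won by $\mathbf T$. Its value under $\mathcal B_{\rm st}$ is therefore at least $\mathbf u$.

Since $\mathcal B_{\rm st}$ is consistent on finite frames (Marynissen et al. 2018), $I$ is a $\mathcal B_{\rm st}$-model. ∎

### Proof of Proposition 6.3

With $a=g=1$, the edge $N$ has score $1$ and the other edges have score $-1$. Put $\kappa(P)=1$, $\kappa(D)=-1$ and $\kappa(N)=\kappa(U)=0$. To a walk, assign the Laurent polynomial

$$\theta(e_1\cdots e_m)=\sum_{i=1}^m\kappa(e_i)\,z^{\mathrm{score}(e_1\cdots e_{i-1})}.$$

Let $X$ consist of the closed walks of positive score, together with those of score zero for which $\theta$ is non-zero and has a positive leading coefficient.

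We have $\theta(uv)=\theta(u)+z^{\mathrm{score}(u)}\theta(v)$. On closed walks of score zero, $\theta$ is therefore additive, and rotation multiplies it by a power of $z$. So $X$ is a cut. Moreover, $\mathrm{score}(w)+\mathrm{score}(\bar w)=-2n_\pm(w)$, and a non-empty closed walk without sign changes has non-zero score. So $X$ is a verdict.

The walks $UPDUDN^5$ and $UDUPDN^5$ have the same counts and score zero. Their leading terms are $z^{-1}$ and $-z^{-1}$, so $X$ separates them.

For the reduction, put $w_k=N^kUPD(UD)^kN^{k+3}$ for even $k$, and $w_k=N^kUD(UD)^kN^{k+2}$ for odd $k$. Each $w_k$ has score zero and leading term $(-1)^kz^{k-1}$. A concatenation of such walks thus lies in $X$ exactly if its largest index is even.

Take a finite parity game, with priorities at most twice the number of states. Represent its states by negative facts. Replace each edge leaving a state of priority $k$ by a fresh path with pattern $w_k$. Make the states of the even player disjunctive and the others conjunctive, as in the proof of Lemma 5.5.

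A state has supported value $\mathbf t$ exactly if the even player has a positional strategy under which every reachable simple cycle has an even largest priority. This holds exactly if the even player wins from that state. ∎

### Proof of Theorem 6.4

*Necessity.* Let $\mathcal B$ be proper on all frames and equivalent to $\mathcal B_{X,\varepsilon}$ on finite ones. The two evaluations then agree on clash-free lassos. Suppose $X\neq\emptyset$. After mirroring if necessary, take weights $a,g$ from Theorem 6.1.

If $g=\infty$, then $X=X_{\infty,\infty}$. If $a=\infty$ and $g=0$, the only ties are alternating walks. These lie outside $X$, so $X=X_{\infty,0}$.

In the remaining cases, put $v_i=UP^iD$ if $a<\infty$, and $v_i=(UD)^i$ otherwise. For fixed $i$, the walk $N^jv_i$ has positive score when $j$ is large. For fixed $j$, it has negative score when $i$ is large.

Take negative facts $x$ and $y$. For each $j\ge1$, give $x$ a rule that starts a fresh path to $y$ with pattern $N^j$. Give $y$ a single rule, whose body starts fresh paths to $x$ with the patterns $v_i$ for all $i\ge1$.

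A justification of $x$ fixes $j$, and so contains a lasso that is not true. A justification of ${\sim}x$ fixes $i$, and so contains the negation of a true lasso. Thus $\mathrm{SV}(x,I)\neq\mathbf t$ and $\mathrm{SV}({\sim}x,I)=\mathbf f$, a contradiction.

*Sufficiency.* Give the edges $N,P,U,D$ the priorities $(1,1,1,1)$ for $X=\emptyset$, $(0,1,1,1)$ for $X_{\infty,\infty}$, and $(2,3,1,1)$ for $X_{\infty,0}$. Use the mirror images for the other two verdicts.

Define $\mathcal B$ as follows. A branch with a self-step is judged by its first self-step, as in Definition 5.2. Any other finite branch evaluates to its last fact. Any other infinite branch $b$ evaluates to $\mathbf t$ if its largest recurring priority is even, to $\mathbf f$ if this holds for ${\sim}b$, and to $\mathbf u$ otherwise. The first two cases exclude each other. This evaluation is generic and parametric, and commutes with ${\sim}$.

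On any frame, build $G_{\mathcal F_d}$ as in the proof of Proposition 5.3, now with this parity condition. In a parity game with finitely many priorities on an arbitrary graph, the states split into two regions, each won by one player with a single positional strategy (Zielonka 1998).

Let $W$ be the set of defined facts in the region of $\mathbf T$. For $x\in W$, the strategy of $\mathbf T$ gives a justification of $x$ with only true branches. For $x\notin W$, the strategy of $\mathbf F$ and (C2) give a justification of ${\sim}x$ without false branches. Consistency and soundness follow as in Proposition 5.3.

Finally, $\mathcal B$ agrees with $\mathcal B_{X,\varepsilon}$ on all lassos. By Lemma A.1(c), they are equivalent on finite frames. ∎

### Proof of Theorem 6.5

*The listed semantics occur.* Each stopping evaluation is generic and commutes with ${\sim}$. It is monotone, because a prefixed step either fixes the value or leaves it unchanged.

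On a finite frame, repeat the proof of Proposition 5.3 with $S=\mathcal F_d$ and the following changes. Self-steps are treated like other steps. A stopping step leads to a sink, won by $\mathbf T$ exactly if its target is true. A remaining cycle is won by $\mathbf T$ exactly if repeating it gives a true branch. Again every branch that follows $\sigma$ from $W_{\mathbf T}$ is true, and no branch that follows $\tau$ from $W_{\mathbf F}$ is true. Consistency and soundness follow as before.

For a verdict $X$, send finite branches to their last fact. Send an infinite branch $b$ to $\mathbf t$ if it has finitely many facts and all closed walks in some tail of $b$ have their pattern in $X$. Send it to $\mathbf f$ if this holds for ${\sim}b$, and to $\mathbf u$ otherwise. This evaluation is generic and ignores prefixes, so it is monotone. The same game argument, with no stopping steps and with the cut given by $X$, shows that it is sound and consistent on finite frames. It agrees with $\mathcal B_{X,\varepsilon}$ on the lassos of plain frames, so Lemma A.1(c) gives the equivalence.

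*There are no others.* Let $x,y$ be defined facts on distinct atoms, and let $o\neq\mathbf u$ be an open fact. By genericity, $\mathcal B(x\to o)$ is a logical fact or one of $x,{\sim}x,o,{\sim}o$. Every value other than $o$ gives the frame of $x\to o$ an unsupported model. So $\mathcal B(x\to o)=o$. In the same way, $\mathcal B(y\to x\to o)$ is either $x$ or $o$.

Let $b$ be a branch from $x$, and let $I$ be an interpretation. Choose an open atom $o$ that occurs in neither $\mathcal B(b)$ nor $\mathcal B(y\to b)$, and reset $I(o)$ to $I(\mathcal B(b))$. Then $b$ and $x\to o$ have equal values. Monotonicity, used in both directions, gives

$$I(\mathcal B(y\to b))=I(\mathcal B(y\to x\to o)).$$

Hence either $\mathcal B(y\to b)=x$ for all $b$, and the step $y\to x$ is stopping, or $\mathcal B(y\to b)=\mathcal B(b)$ for all $b$, and we call the step *transparent*. By genericity and Lemma A.1(b), the alternative depends only on whether the step preserves the sign.

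Let $K'$ be the subgraph of $K$ formed by the transparent steps. If $K'$ has no edges, then $\mathcal B$ agrees with $\mathcal B_{\rm sp}$ on plain frames. Otherwise, apply Lemma A.2.

- If $K'=K$, we obtain a verdict $X$.
- If $K'$ has the edges $N$ and $P$, then all positive simple cycles of length at least two have one logical value $c$, and the negative ones have value ${\sim}c$.
- If $K'$ has the edges $U$ and $D$, then each of its closed walks is a rotation of its mirror image. Clash-free cycles with these patterns have value $\mathbf u$.

In each case, one of the listed evaluations $\mathcal B'$ agrees with $\mathcal B$ on every lasso of a plain frame that is finite, has a stopping step, or is clash-free. These lassos form a class closed under negation.

Any other lasso has a clash and only transparent steps. It cannot occur in a justification with value $\mathbf t$ under $\mathcal B$. By transparency, every fact on it would have supported value $\mathbf t$, contradicting consistency. The same holds under $\mathcal B'$, by this argument for a stopping evaluation and by Lemma 5.4 for $\mathcal B_{X,\varepsilon}$.

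Lemma A.1(c) now shows that $\mathcal B$ and $\mathcal B'$ give value $\mathbf t$ to the same facts of every finite plain frame, under every interpretation. Both are consistent, so they are equivalent. ∎
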